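\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Gap}{\operatorname{Gap}}

\title{The Worst-Case Price of Decentralized Partial Observation in Networks with Locally Slow States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how much reward a large network loses when its agents see the state only through noisy local sensors and exchange one message per step. Instead of requiring the global state to change rarely, we require only that each of the $K$ local states change with probability at most $\varepsilon$, so the global state may change at every step. Degrees and local state and action sets are bounded. Dynamics, sensors and rewards are local, and the sensors are globally identifiable with a fixed margin. We first show that, after a warm-up, every agent can track its own state with error probability $O(\varepsilon\log(1/\varepsilon))$, independently of $K$ and without knowing the dynamics. We then compare the best decentralized strategy with centralized control under full observation. For $K\ge1/\varepsilon$ and effective horizons up to a small constant times $1/\varepsilon$, the worst-case loss per agent has exact order $\min\{1,\sqrt{\varepsilon\log K}\}$. For a fixed discount factor, we find the exact order for every $K$. The strategy that attains these rates uses the model, and computation and message size are not restricted.
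\end{abstract}

\section{Introduction}
Cooperating agents rarely see the state of their environment. Each one has a noisy sensor that covers its surroundings, and all other information reaches it late, through its neighbors. Optimal decentralized control under partial observation is NEXP-hard \cite{NEXP}. It is therefore natural to look for conditions under which the agents can do almost as well as a central controller that sees the state.

Zhaikhan, Khammassi and Sayed \cite{Source} proposed one such condition. They interleave one step of adaptive social learning with one step of multi-agent reinforcement learning (MARL), and assume that the global state changes with a small probability of order $\varepsilon$. The estimation error is then $O(\varepsilon\log(1/\varepsilon))$, and they bound its effect on the actor and critic parameters. They leave open how to relax the assumption of a slow state.

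That assumption becomes more restrictive as the network grows. Suppose that each of $K$ agents is attached to a part of the environment that changes at rate $\varepsilon$. The global state is slow only if $\varepsilon\ll1/K$. In a larger network it changes in about $\varepsilon K$ places at every step. The number of hypotheses is exponential in $K$, and news from a distant agent is out of date when it arrives.

We ask how fast such an environment may move before one exchange per step stops being enough. The critical rate turns out to be $1/\log K$, which is exponentially more permissive in the network size. We work with bounded degrees, bounded local state and action sets, and local dynamics, sensors and rewards. The sensors need only be globally identifiable, as in \cite{Source}, with a fixed margin. The agents observe for a warm-up period before control starts. Under these conditions, the contributions are as follows.
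\begin{enumerate}
\item Every agent can track its own state with error $O(\varepsilon\log(1/\varepsilon))$ on every graph and under every policy, with a constant that does not depend on $K$. No sensor, and no bounded group of sensors, needs to determine that state.
\item When the model is known, the network can emulate any centralized policy, however sensitive that policy is to the global state. The error is explicit and grows with time only on the scale $1/\varepsilon$.
\item For a fixed discount factor $\gamma$, the worst-case loss per agent of the best decentralized strategy has exact order
\begin{equation}\label{eq:intro}
\min\Big\{1,\ \varepsilon\log\frac1\varepsilon+\sqrt{\varepsilon\log(1+\varepsilon K^2)}\Big\}.
\end{equation}
For $K\ge1/\varepsilon$ this is of order $\min\{1,\sqrt{\varepsilon\log K}\}$. In that range the constants are uniform over all $\gamma\le1-\lambda\varepsilon$, where $\lambda$ is a constant.
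\end{enumerate}
These results describe what is achievable with the available information. We do not claim computational efficiency, and we do not address learning the model.

Section~\ref{sec:art} reviews earlier work and Section~\ref{sec:model} defines the model. Section~\ref{sec:method} describes the strategy, and Section~\ref{sec:theory} states the results. Section~\ref{sec:hard} presents the environments behind the lower bounds, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{State of the art}\label{sec:art}
\subsection{Social learning and belief sharing}
The rate $\varepsilon\log(1/\varepsilon)$ for filtering a slow chain on a fixed state space is due to Khasminskii and Zeitouni \cite{KZ}. Adaptive social learning \cite{ASL} attains this order over a graph \cite{Malek}. Belief sharing has been combined with policy evaluation \cite{Kayaalp} and with actor-critic methods \cite{Ainur,Source}. These works treat the global state as a single hypothesis, and the bounds in \cite{Source} contain a factor that is exponential in $K$. Carpentiero \emph{et al.} \cite{Limit} characterize the loss caused by one-hop propagation when the task is to identify a fixed hypothesis. We use the same constraint for a changing, controlled, high-dimensional state.

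\subsection{Filtering in high dimension}
Local approximations of the optimal filter have dimension-free error under mixing assumptions on the dynamics \cite{RvH1,RW}. Outside that regime, the filter can undergo phase transitions \cite{RvH2}. For sensors with a group structure, such as parity checks and relative measurements, threshold theorems are known from fault-tolerant memory \cite{Dennis,Gottesman} and synchronization \cite{Sync}. Our tracking theorem needs neither mixing nor algebraic structure, and it allows an unknown initial state and feedback control.

\subsection{Local policies for networked systems}
Scalable actor-critic methods \cite{Qu} optimize over local policies and assume that local states are observed exactly. Zhang \emph{et al.} \cite{LPI} bound the gap between local and centralized policies in that setting, with entropy regularization and a condition on the interaction strength. Bozkurt \emph{et al.} \cite{CE} bound the loss from inserting a state estimate into a fully observed policy. Here the rewards may couple neighboring actions arbitrarily, so the optimal policy need not be local or stable.

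\subsection{Techniques used in this work}
The surface in our tracking proof is constructed as in Lipschitz percolation \cite{Lipschitz}, and it plays the role of a distributed snapshot \cite{CL}. The count of faults in connected sets follows the threshold proofs for sparse codes \cite{Gottesman}. The use of queues to remove delay comes from online learning \cite{Joulani}. The graph partitions are those of \cite{CKR,KPR}. The main lower bound uses an interpolation argument of overlap-gap type \cite{GS,Gamarnik}.

\section{Multi-Agent Model}\label{sec:model}
The agents $\mathcal K\triangleq\{1,\dots,K\}$ are the nodes of a connected undirected graph $G$ with distance $d(\cdot,\cdot)$ and diameter $D$. The neighborhood $\cN_k$ includes $k$ and has at most $\Delta$ members. We consider a decentralized partially observable Markov decision process with the following components:
\begin{itemize}
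\item a local state $s_{k,n}\in\mathcal S$ and an action $a_{k,n}\in\mathcal A$ for each agent, where $|\mathcal S|,|\mathcal A|\le S$;
\item a likelihood $\mathcal L_k(\xi\,|\,s_{\cN_k})$ on a finite observation set;
\item a transition kernel $\mathcal P_k(s_k'\,|\,s_{\cN_k},a_{\cN_k})$;
\item a reward function $r_k(s_{\cN_k},a_{\cN_k})\in[0,1]$.
\end{itemize}
The global state is $s_n\in\mathcal S^K$. This product structure is what we add to the setting of \cite{Source}. We call $\chi=(s_{\cN_k},a_{\cN_k})$ the \emph{context} of agent $k$, and write $\bar r_n$ for the average of the $K$ rewards at time $n$.

At each time $n$, given $s_n$ and the whole past, the observations $\xi_{k,n}$ are drawn independently from the $\mathcal L_k$. The agents then act. Given everything so far, the next local states are drawn independently from the $\mathcal P_k$.

\begin{assumption}[\textbf{Locally slow states}]\label{as:slow}
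For some $\varepsilon\in(0,1/2]$, every agent and context satisfy $\mathcal P_k(s_k\,|\,s_{\cN_k},a_{\cN_k})\ge1-\varepsilon$. \qed
\end{assumption}

\begin{assumption}[\textbf{Global identifiability}]\label{as:id}
For some $\theta\in(0,1]$ and all distinct $s,s'\in\mathcal S^K$, there is an agent $k$ for which $\mathcal L_k(\cdot|s_{\cN_k})$ and $\mathcal L_k(\cdot|s'_{\cN_k})$ are at total variation distance at least $\theta$. \qed
\end{assumption}

For example, place bits on a path. Let agent $1$ see a noisy copy of $s_1$, and let each agent $k\ge2$ see a noisy copy of $s_{k-1}\oplus s_k$. Assumption~\ref{as:id} holds, although a single sensor may be all that separates two states differing on half of the network.

Throughout, logarithms are natural unless a base is shown, and
\begin{equation}
\delta\triangleq\varepsilon\log\frac1\varepsilon,\qquad
b\triangleq\Big\lceil\frac{2}{\theta^2}\log\frac1\varepsilon\Big\rceil,\qquad
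\Lambda\triangleq\log(1+\varepsilon K^2).
\end{equation}
The symbols $c$ and $C$ denote positive constants that depend only on $(\Delta,S,\theta)$ and may change from line to line.

\begin{assumption}[\textbf{Warm-up}]\label{as:warm}
The process starts from an arbitrary distribution at time $-n_0$, where $n_0\ge(D+1)(b+1)+1/\varepsilon$. Before time $0$, the agents take fixed default actions. \qed
\end{assumption}

With one exchange per step, the data that can reach agent $k$ by time $n$ are
\begin{equation}\label{eq:cone}
I_{k,n}\triangleq\{\xi_{\ell,t}:\ \ell\in\mathcal K,\ t\le n-d(k,\ell)\}.
\end{equation}
In a \emph{decentralized strategy}, $a_{k,n}$ is a function of $I_{k,n}$ and of a shared random seed, which is drawn independently before the process starts. Rewards are not observed. In a \emph{centralized policy} $\pi$, the joint action is a function of $(s_0,\dots,s_n)$. Both are scored by
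\begin{equation}
J\triangleq(1-\gamma)\sum_{n\ge0}\gamma^n\,\E\,\bar r_n\in[0,1].
\end{equation}
Let $J^\star$ and $J^{\rm dec}$ be the suprema over centralized policies and over decentralized strategies. Our object of study is
\begin{equation}
\Gap(K,\varepsilon,\gamma)\triangleq\sup\,(J^\star-J^{\rm dec}),
\end{equation}
where the supremum is over all graphs and models with $K$ agents that satisfy Assumptions~\ref{as:slow}--\ref{as:warm} for the given $(\Delta,S,\theta)$.

\section{Tracking+Emulation}\label{sec:method}
\subsection{State estimation using snapshots}\label{sec:track}
Assumption~\ref{as:id} concerns a global state that stays fixed while it is being observed. In a large network this never happens. However, each agent can be assigned its own time window, during which its neighborhood does not change. If the windows of neighbors are close, they fit together into a snapshot of a single element of $\mathcal S^K$. The system may never have visited that element, but Assumption~\ref{as:id} still applies to it. The following estimator exploits this fact.

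Fix an agent $k$ and a time $n$. A \emph{cell} is a pair $(\ell,j)\in\mathcal K\times\{0,\dots,D\}$, and $j$ is its \emph{depth}. Put
\begin{equation}
t_{\ell,j}\triangleq n-d(k,\ell)-jb .
\end{equation}
The cell holds the $b$ observations $\xi_{\ell,t}$ with $t_{\ell,j}-b<t\le t_{\ell,j}$, all of which lie in $I_{k,n}$. Two cells $(\ell,j)$ and $(\ell',j')$ are adjacent if $\ell'\in\cN_\ell$ and $|j-j'|\le1$. The cell $(k,0)$ is the \emph{root}.

The \emph{test sets} of agent $\ell$ are the sets $\{\xi:\mathcal L_\ell(\xi|z)>\mathcal L_\ell(\xi|z')\}$ for $z,z'\in\mathcal S^{\cN_\ell}$. A configuration $z$ is \emph{compatible} with $(\ell,j)$ if, for every test set $A$, the empirical frequency of $A$ in the cell differs from $\mathcal L_\ell(A|z)$ by less than $\theta/2$. Total variation distance is attained on a test set. Hence two configurations compatible with the same cell have likelihoods at distance less than $\theta$.

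An \emph{explanation} $x$ assigns a value $x_{\ell,j}\in\mathcal S$ to each cell. The cell $(\ell,j)$ is a \emph{fault} of $x$ if either of the following holds:
\begin{itemize}
\item $x_{\ell,j}\neq x_{\ell,j'}$ for some cell $(\ell,j')$ with $|j-j'|=1$;
\item $x_{\cN_\ell,j}$ is not compatible with $(\ell,j)$.
\end{itemize}
The explanation is \emph{sparse} if every connected set $W$ of cells that contains the root has fewer than $|W|/6$ faults. Agent $k$ takes the first sparse explanation $x$ in some fixed order and outputs
\begin{equation}\label{eq:est}
\widehat s_{k,n}\triangleq x_{k,0}.
\end{equation}
If there is none, it outputs a default value. The estimator uses neither the transition kernels nor the actions.

\subsection{Emulation of a centralized policy}\label{sec:emul}
One cannot in general insert these estimates into a centralized policy. Different agents would feed it slightly different inputs, and a change in one input may alter every action. Instead, each group of agents runs the policy in a simulated copy of the whole system. The simulation is fed with real transitions, in a way that keeps it close to the real system and leaves its law exactly correct.

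Fix an integer $\tau\ge1$. Partition $\mathcal K$ into \emph{clusters} of diameter at most $\tau$, where distances are measured in $G$. An agent is \emph{interior} if its neighborhood lies within its cluster. Let $\phi$ be the fraction of agents that are not interior. Epoch $m$ consists of the times $m\tau\le t<(m+1)\tau$.

Each cluster $\cC$ runs Algorithm~\ref{alg}. In round $m$ it uses its own independent piece $\omega_m$ of the seed. Define
\begin{equation}
\mathcal H_m\triangleq\sigma\big(\{I_{k,(m-1)\tau}\}_{k\in\cC},\ \omega_0,\dots,\omega_{m-1}\big).
\end{equation}
By the triangle inequality, every member of $\cC$ knows $\mathcal H_m$ at time $m\tau$, so all members can perform the same computation. The conditional laws used in round $m$ depend only on the warm-up and on earlier rounds of the clusters. The strategy is therefore well defined by induction.

\begin{algorithm}[t]
\caption{Emulation of $\pi$ by a cluster $\cC$}\label{alg}
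\begin{algorithmic}[1]
\State Create an empty queue $(k,\chi)$ for every $k\in\mathcal K$ and every context $\chi$ of $k$.
\For{$m=0,1,2,\dots$, at time $m\tau$}
\State If $m=0$, draw $y_0\in\mathcal S^K$ from the conditional law of $s_0$ given $\mathcal H_0$.
\If{$m\ge2$}
\State Draw $\widetilde s^{\,m-2}$ from the conditional law of $(s_{\cC,t})_{(m-2)\tau\le t\le(m-1)\tau}$ given $\mathcal H_m$.
\For{each $t$ in epoch $m-2$, in order, and each interior $k\in\cC$}
\State Append $\widetilde s^{\,m-2}_{k,t+1}$ to the queue of $k$ with context $(\widetilde s^{\,m-2}_{\cN_k,t},a_{\cN_k,t})$. \Comment{recorded entries}
\EndFor
\EndIf
\For{each queue $(k,\chi)$}
\State While it has fewer than $\tau$ entries, append a new sample of $\mathcal P_k(\cdot|\chi)$. \Comment{fresh entries}
\EndFor
\For{each $t$ in epoch $m$, in order}
\State Set $\alpha_t=\pi(y_0,\dots,y_t)$.
\State For each $k\in\mathcal K$, pop $y_{k,t+1}$ from the front of the queue of $k$ with context $(y_{\cN_k,t},\alpha_{\cN_k,t})$.
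\EndFor
\State During epoch $m$, each agent $k\in\cC$ plays $a_{k,t}=\alpha_{k,t}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical results}\label{sec:theory}
The first result shows that the error rate known for a slow global state survives when the state is only locally slow.

\begin{theorem}[\textbf{Tracking at any network size}]\label{th:track}
Under Assumptions~\ref{as:slow} and~\ref{as:id}, for any causal choice of actions, every agent $k$ and every $n\ge-n_0+(D+1)(b+1)$, the estimator \eqref{eq:est} satisfies
\begin{equation}
\Prb[\widehat s_{k,n}\ne s_{k,n}]\le C\,\varepsilon\log\frac1\varepsilon .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:track}. The order is optimal, by Lemma~\ref{lem:lower}(a) below. In the path example of Section~\ref{sec:model}, the bound holds for the last agent, however far it is from the only absolute measurement.

\begin{theorem}[\textbf{Emulation error}]\label{th:emul}
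Under Assumptions~\ref{as:slow}--\ref{as:warm}, let $1\le\tau\le1/\varepsilon$ and let $\pi$ be any centralized policy. If every cluster runs Algorithm~\ref{alg}, then for all $n\ge0$,
\begin{equation}\label{eq:emul}
\big|\E\,\bar r_n-\E^\pi\bar r_n\big|\le C e^{C\varepsilon n}\Big(\phi+\varepsilon\tau+\delta+\frac{\delta n}{\tau}\Big).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:emul}. The four terms account for cluster boundaries, delay, the initial estimation error, and one further estimation error per epoch. The theorem needs no regularity of $\pi$ and no mixing of the dynamics. A suitable choice of partition gives the upper bound in our main result. Define
\begin{equation}
\Phi\triangleq\min\big\{1,\ \delta+\sqrt{\varepsilon\Lambda}\big\},\qquad
\Psi\triangleq\varepsilon\sqrt{\frac{\log(1/\varepsilon)}{1-\gamma}} ,
\end{equation}
so that $\Phi$ is the quantity in \eqref{eq:intro}.

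\begin{theorem}[\textbf{Worst-case loss}]\label{th:main}
Fix $\Delta\ge4$, $S\ge2$ and $\theta\in(0,1/2]$. There is $\lambda\ge1$, depending only on these numbers, such that for all $K\ge1$, $\varepsilon\in(0,1/2]$ and $\gamma\in(0,1)$,
\begin{align}
\Gap(K,\varepsilon,\gamma)&\ge c\,\Phi,\label{eq:lower}\\
\Gap(K,\varepsilon,\gamma)&\le C(\Phi+\Psi)\qquad\text{if }1-\gamma\ge\lambda\varepsilon.\label{eq:upper}
\end{align}
In particular:
\begin{enumerate}
\item[(a)] If $K\ge1/\varepsilon$ and $1-\gamma\ge\lambda\varepsilon$, then
\begin{equation}\label{eq:law}
c\min\big\{1,\sqrt{\varepsilon\log K}\big\}\le\Gap(K,\varepsilon,\gamma)\le C\min\big\{1,\sqrt{\varepsilon\log K}\big\}.
\end{equation}
\item[(b)] For each fixed $\gamma$, we have $c\,\Phi\le\Gap(K,\varepsilon,\gamma)\le C_\gamma\Phi$ for all $K$ and $\varepsilon$, where $C_\gamma$ may also depend on $\gamma$.
\end{enumerate}
\end{theorem}

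The proof is in Appendix~\ref{app:main}. For a fixed discount factor, the theorem gives the following regimes.
\begin{center}
\begin{tabular}{ll}
\hline
Network size & Order of the worst-case loss\\
\hline
$K\le\log(1/\varepsilon)$ & $\varepsilon\log(1/\varepsilon)$\\
$\log(1/\varepsilon)\le K\le\varepsilon^{-1/2}$ & $\varepsilon K$\\
$\varepsilon^{-1/2}\le K\le e^{1/\varepsilon}$ & $\sqrt{\varepsilon\log(1+\varepsilon K^2)}$\\
$K\ge e^{1/\varepsilon}$ & $1$\\
\hline
\end{tabular}
\end{center}
The estimation error thus sets the worst-case loss only in very small networks. In larger ones the agents still track their states to the same order, and the loss comes from the time needed to coordinate. As $\varepsilon\to0$ with $1-\gamma\ge\lambda\varepsilon$, the worst-case loss vanishes if and only if $\varepsilon\log K\to0$.

Some restriction on the horizon is needed. Consider one agent with a noisily observed, slowly flipping bit. Suppose that a wrong guess sends it, with probability $\varepsilon/2$, to an absorbing third state without reward. Under full observation it is never absorbed, and under partial observation it eventually is. The loss then tends to $1$ as $\gamma\to1$.

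The dependence on $K$ disappears for planar networks.

\begin{corollary}[\textbf{Planar networks}]\label{cor:planar}
Under Assumptions~\ref{as:slow}--\ref{as:warm}, if $G$ is planar and $1-\gamma\ge\lambda\varepsilon$, then for every $K$,
\begin{equation}
J^\star-J^{\rm dec}\le C(\sqrt\varepsilon+\Psi)\le C\sqrt{\varepsilon\log(1/\varepsilon)} .
\end{equation}
Conversely, a path with $K\ge\max\{4,\varepsilon^{-1/2}\}$ agents can have loss at least $c\sqrt\varepsilon$.
\end{corollary}

\section{Worst-case environments}\label{sec:hard}
The lower bounds use three environments. In each, states and actions are bits, and every agent has at most three other neighbors. At every step, each state bit is independently redrawn from the uniform distribution with probability $\varepsilon$. The warm-up is taken as long as needed.

\subsection{Guessing}
The graph is a path. Each agent observes its own bit with crossover probability $1/4$, and earns $1$ if $a_k=s_k$ and $0$ otherwise. Assumption~\ref{as:id} holds with $\theta=1/2$.

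\subsection{Relaying}
The graph is a path, and each agent observes its own bit exactly. Agent $1$ always earns $1$. Agent $k\ge2$ earns $1$ if $a_k=a_{k-1}\oplus s_k$ and $0$ otherwise.

\subsection{Solving a changing linear system}\label{sec:linear}
This environment is built from a sparse linear system that always has a solution, but that no local rule can solve even approximately. We write $|w|$ for the number of nonzero coordinates of $w$.

\begin{lemma}[\textbf{A system without local solutions}]\label{lem:matrix}
There are absolute constants $\nu\in\mathbb N$ and $\eta>0$ with the following property. Let $\mathbb F$ be the field with $2^\nu$ elements. For every large even $N$, there are a connected cubic graph on $\{1,\dots,N\}$, with closed neighborhoods $\Gamma(v)$, and an invertible matrix $H\in\mathbb F^{N\times N}$, with $H_{vu}=0$ for $u\notin\Gamma(v)$, such that
\begin{equation}
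\E\,|Hw-z|\ge\eta N
\end{equation}
whenever $w,z\in\mathbb F^N$ are functions of independent variables $\zeta_1,\dots,\zeta_N$ that satisfy two conditions:
\begin{enumerate}
\item[(i)] each $z_v$ depends only on $\zeta_v$, and is uniform on $\mathbb F$ for at least $0.9N$ indices $v$;
\item[(ii)] changing one $\zeta_v$ changes at most $N^{1/5}$ coordinates of $w$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:matrix}. Suppose that $\varepsilon K^2\ge C_0$, a large absolute constant. Put $L\triangleq\lceil8/\sqrt{\varepsilon\Lambda}\rceil$, and let $N$ be the largest even integer not exceeding $K/(12\nu^2L)$. Then $L\le2/\sqrt\varepsilon$, so $N\ge K\sqrt\varepsilon/(24\nu^2)-2$. For $C_0$ large enough, Lemma~\ref{lem:matrix} applies and
\begin{equation}\label{eq:logN}
\log N\ge\Lambda/3 .
\end{equation}

In a binary basis of $\mathbb F$, the matrix $H$ becomes a binary matrix $\bar H$ made of $\nu\times\nu$ blocks. A \emph{position} is a location in a block $(v,u)$ with $u\in\Gamma(v)$. Each row and each column of $\bar H$ has $4\nu$ positions.

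Create a path of $4\nu$ agents for each column and for each row. For each position $(i,j)$, create a \emph{wire}, which is a path of $L$ agents leading from an agent of column $j$ to an agent of row $i$. Every column agent and row agent is attached to exactly one wire. This uses at most $12\nu^2NL\le K$ agents. The remaining agents form a path hanging from the first agent of one column. The resulting graph is connected and has degree at most three.

Each agent observes its own bit exactly. It earns $1$ if its constraint holds and $0$ otherwise:
\begin{itemize}
\item The first agent of each column is unconstrained, as are the agents on the hanging path. Every other column agent must copy the action of its predecessor.
\item A wire agent must play the action of its predecessor plus its own state bit, modulo $2$. For the first agent of wire $(i,j)$, the action of the predecessor is first multiplied by $\bar H_{ij}$.
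\item A row agent must play the sum modulo $2$ of the action at the end of its wire and the action of its predecessor in the row, if it has one. The last agent of each row must also play $0$.
\end{itemize}
Let $w\in\mathbb F^N$ collect the actions of the first column agents. Let $z\in\mathbb F^N$ collect, for each row, the parity of the state bits on its wires. The constraints then encode the system $Hw=z$. A longer wire both slows the messages and makes $z$ change faster, and this double effect produces the square root in \eqref{eq:law}.

\begin{lemma}[\textbf{Lower bounds}]\label{lem:lower}
In all three environments $J^\star=1$. For every decentralized strategy and every $n\ge0$, the loss $1-\E\,\bar r_n$ is at least:
\begin{enumerate}
\item[(a)] $c\,\delta$ for guessing;
\item[(b)] $c\min\{\varepsilon K,\sqrt\varepsilon\}$ for relaying, if $K\ge4$;
\item[(c)] $c\min\{1,\sqrt{\varepsilon\Lambda}\}$ for the linear system, if $\varepsilon K^2\ge C_0$.
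\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:lower}. In (b) and (c), the past rewards of an agent are functions of its data \eqref{eq:cone} and the seed. These two bounds therefore also apply to every learning algorithm that observes its rewards and makes one exchange per step.

\section{Conclusion}\label{sec:conclusion}
In networks with local structure, the global state need not be slow. Local slowness and global identifiability give a tracking error of order $\varepsilon\log(1/\varepsilon)$ at any network size. For $K\ge1/\varepsilon$ and $1-\gamma\ge\lambda\varepsilon$, the worst-case loss in control has order $\min\{1,\sqrt{\varepsilon\log K}\}$.

Three questions remain open. Our strategy uses exhaustive search and exact posterior sampling, and it would be useful to know which sensor families admit efficient versions. Algorithm~\ref{alg} uses the model, so the cost of learning the model is not covered. Finally, the term $\Psi$ leaves the upper and lower bounds apart for some small networks with long horizons.

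\appendices
\section{Proof of Theorem~\ref{th:track}}\label{app:track}
Define the true explanation by $x^\star_{\ell,j}\triangleq s_{\ell,t_{\ell,j}}$, so that $x^\star_{k,0}=s_{k,n}$. The theorem follows from the next two lemmas.

\begin{lemma}[\textbf{Snapshot}]
Any two sparse explanations $x$ and $x'$ agree at the root.
\end{lemma}
\begin{proof}
Let $E$ be the set of cells that are faults of $x$ or of $x'$. Every connected set $W$ containing the root satisfies
\begin{equation}\label{eq:third}
|W\cap E|<|W|/3 .
\end{equation}
Add a layer of dummy cells at depth $D+1$, none of which is in $E$. Consider walks that start at any cell of depth $0$ and use two kinds of steps:
\begin{itemize}
\item a \emph{down} step from $(\ell,j)\in E$ to $(\ell,j+1)$;
\item an \emph{up} step from any $(\ell,j)$ with $j\ge1$ to $(\ell',j-1)$, where $\ell'\in\cN_\ell$.
\end{itemize}
Let $f(\ell)$ be the largest $j$ for which $(\ell,j)$ can be reached. By maximality,
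\begin{equation}\label{eq:surface}
(\ell,f(\ell))\notin E,\qquad |f(\ell)-f(\ell')|\le1\quad\text{for }\ell'\in\cN_\ell .
\end{equation}

We claim that $f\le D$ and $f(k)=0$. A shortest walk to a cell of depth $j$ repeats no cell. If it has $U$ down steps, then it has $U-j$ up steps. It therefore visits $2U-j+1$ cells, and the $U$ cells from which it steps down lie in $E$.

Suppose that depth $D+1$ can be reached, and take a shortest walk that reaches this depth. Delete its last cell, and join its first cell to the root using at most $D$ further cells of depth $0$. The result is a connected set of at most $2U$ cells with at least $U$ in $E$, which contradicts \eqref{eq:third}. Suppose next that $f(k)=j\ge1$. Add the cells $(k,j-1),\dots,(k,0)$ to a shortest walk to $(k,j)$. The result has at most $2U+1\le3U$ cells with at least $U$ in $E$, which again contradicts \eqref{eq:third}. This proves the claim.

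Define $\bar x,\bar x'\in\mathcal S^K$ by $\bar x_\ell\triangleq x_{\ell,f(\ell)}$ and $\bar x'_\ell\triangleq x'_{\ell,f(\ell)}$. Fix $\ell$ and let $\ell'\in\cN_\ell$. The cell $(\ell',f(\ell'))$ is not a fault of $x$, so \eqref{eq:surface} gives $x_{\ell',f(\ell)}=\bar x_{\ell'}$. Hence $\bar x_{\cN_\ell}=x_{\cN_\ell,f(\ell)}$, and this configuration is compatible with $(\ell,f(\ell))$. The same holds for $\bar x'_{\cN_\ell}$. The likelihoods of $\bar x$ and $\bar x'$ are thus at distance less than $\theta$ at every agent. Assumption~\ref{as:id} forces $\bar x=\bar x'$. Since $f(k)=0$, we obtain $x_{k,0}=x'_{k,0}$.
\end{proof}

\begin{lemma}[\textbf{Sparsity of the truth}]
The explanation $x^\star$ is sparse with probability at least $1-C\delta$.
\end{lemma}
\begin{proof}
We attach two kinds of events, called \emph{incidents}, to the cell $(\ell,j)$. A \emph{jump} is an event $s_{\ell',t+1}\ne s_{\ell',t}$ with $\ell'\in\cN_\ell$ and $t_{\ell,j}-b\le t<t_{\ell,j}+b$. A \emph{deviation} is an event $X\ge b\theta/2$, where
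\begin{equation}
X=\pm\sum_{t_{\ell,j}-b<t\le t_{\ell,j}}\big(\mathbf 1\{\xi_{\ell,t}\in A\}-\mathcal L_\ell(A|s_{\cN_\ell,t})\big)
\end{equation}
for some sign and some test set $A$. Each cell has at most $B\triangleq2\Delta b+2S^{2\Delta}$ incidents. Each incident is attached to at most $2\Delta$ cells.

Suppose that no incident of $(\ell,j)$ occurs. Then $s_{\cN_\ell,t}$ is constant for $|t-t_{\ell,j}|\le b$. This interval contains $t_{\ell,j\pm1}$, and it contains $t_{\ell',j}$ for all $\ell'\in\cN_\ell$. The constant configuration is compatible with the cell because there is no deviation. Hence $(\ell,j)$ is not a fault of $x^\star$.

Fix $i$ distinct incidents, with at most one deviation per cell. We claim that they all occur with probability at most $\varepsilon^i$. Form a product with the factor $\varepsilon^{-1}\mathbf 1\{s_{\ell',t+1}\ne s_{\ell',t}\}$ for each jump and the factor $\exp(2\theta X-b\theta^2/2)$ for each deviation. Split each deviation factor into $b$ factors, one per observation. Different cells hold different observations. Given all earlier draws, every factor has conditional mean at most $1$, by Assumption~\ref{as:slow} or by Hoeffding's lemma. The product therefore has mean at most $1$. When all the incidents occur, it is at least $\varepsilon^{-i}$, since $e^{b\theta^2/2}\ge1/\varepsilon$. Markov's inequality proves the claim.

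Let $W$ be a set of $w$ cells, and put $i=\lceil w/(12\Delta)\rceil$. If $W$ has at least $w/6$ faults, choosing one incident per fault gives at least $i$ distinct incidents, with at most one deviation per cell. This has probability at most
\begin{equation}
\binom{wB}{i}\varepsilon^i\le(12e\Delta B\varepsilon)^i .
\end{equation}
A connected set of $w$ cells containing the root is traced by a walk of $2w$ steps around a spanning tree, with pauses allowed. There are thus at most $(3\Delta)^{2w}$ such sets. Grouping the sizes $w$ according to $i$, we obtain
\begin{equation}
\Prb[x^\star\text{ is not sparse}]\le\sum_{i\ge1}12\Delta\,(3\Delta)^{24\Delta i}(12e\Delta B\varepsilon)^i\le\sum_{i\ge1}(C\delta)^i .
\end{equation}
If $C\delta\le1/2$, the last sum is at most $2C\delta$. Otherwise the bound $2C\delta$ is trivial.
\end{proof}

\section{Proof of Theorem~\ref{th:emul}}\label{app:emul}
Fix a cluster $\cC$ and put $\mathcal G_m\triangleq\sigma(\mathcal H_m,\omega_m)$. Everything that the cluster computes up to round $m$ is $\mathcal G_m$-measurable. The seed $\omega_m$ is not used before time $m\tau$, so it is independent of $\mathcal H_m$. Hence, jointly with $\mathcal H_m$, the sample $\widetilde s^{\,m-2}$ has the same law as the true path that it replaces. The same holds for $y_0$ and $s_0$, jointly with $\mathcal H_0$.

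\begin{lemma}[\textbf{Exact simulation}]\label{lem:exact}
There is a filtration, starting from $\sigma(y_0)$, to which the successive appended entries are adapted, such that the queue $(k,\chi)$ of the next entry is predictable and its value has conditional law $\mathcal P_k(\cdot|\chi)$. Moreover, $(y_n)_{n\ge0}$ has the law of the state process under $\pi$.
\end{lemma}
\begin{proof}
Let $m\ge2$. The field $\mathcal G_{m-1}$ is generated by seeds and by observations made no later than time $(m-2)\tau$. It also determines the actions of $\cC$ in epoch $m-2$. Fix $t$ in that epoch, and condition on $\mathcal G_{m-1}$ and on the true path of $\cC$ from time $(m-2)\tau$ to time $t$. This information belongs to the past at time $t$, and it determines the contexts of the interior agents. Their next states are therefore conditionally independent with laws $\mathcal P_k(\cdot|\chi)$. Since $\mathcal G_{m-1}\subseteq\mathcal H_m$, the same statement holds for the sampled path.

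In round $m$, reveal $\mathcal G_{m-1}$ first. Then reveal the sampled path in order of time, taking the interior agents first at each time. Finally, reveal the fresh entries one by one. All of these are $\mathcal G_m$-measurable, so the rounds fit together into a filtration. Rounds $0$ and $1$ have only fresh entries. This proves the first assertion.

Now fix a trajectory $x_0,\dots,x_n$. It determines the actions of $\pi$. It therefore determines a list of distinct queue positions that would be read, together with the values that they would have to hold. Multiply $\mathbf 1\{y_0=x_0\}$ by one factor for each listed position. The factor is the $\mathcal P_k(\cdot|\chi)$-probability of the required value if the position has not yet been filled, and the indicator of that value if it has. By the first assertion, the product is a bounded martingale. Its initial mean is the probability of $x_0,\dots,x_n$ under $\pi$.

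Stop after the round that produces $y_n$. If $y_t=x_t$ for all $t\le n$, the product equals $1$. Otherwise the first disagreement gives a zero factor. Optional stopping proves the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:emul}]
Let $u_{k,n}\triangleq\Prb[y_{k,n}\ne s_{k,n}]$, where $y$ is the simulation run by the cluster of $k$.

\emph{Accuracy of the samples.} Let $k\in\cC$ and $i\tau\le t\le(i+1)\tau$. The estimate $\widehat s_{k,t}$ is $\mathcal H_{i+2}$-measurable, so it disagrees with $\widetilde s^{\,i}_{k,t}$ and with $s_{k,t}$ with the same probability. The same argument applies to $y_{k,0}$ and $s_{k,0}$, using $\widehat s_{k,-\tau}$. Theorem~\ref{th:track} and Assumption~\ref{as:slow} give
\begin{equation}\label{eq:sample}
\Prb[\widetilde s^{\,i}_{k,t}\ne s_{k,t}]\le C\delta,\qquad u_{k,0}\le C(\delta+\varepsilon\tau).
\end{equation}

\emph{Queue lengths.} Fix an interior agent $k$ and a time $n$ in epoch $m$. Let $M$ be the number of times $t$ in epochs $0,\dots,m-2$ at which the sampled path of that epoch differs from $y_t$ on $\cN_k$. By \eqref{eq:sample},
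\begin{equation}\label{eq:M}
\E M\le C\delta n+\sum_{t<n}\sum_{\ell\in\cN_k}u_{\ell,t}.
\end{equation}
Fix a queue $(k,\chi)$. Let $A_i$ and $B_i$ count the occurrences of $\chi$ before epoch $i$ in the sampled paths and in the simulation, respectively. Both vanish for $i\le0$. The real and simulated actions agree on $\cN_k$. Hence, for $i\le m$,
\[
|A_{i-1}-B_{i-1}|\le M,\qquad 0\le B_i-B_{i-1}\le\tau .
\]
Consider the moment in round $m$ just before the simulation resumes. Let $F$ be the number of fresh entries appended to the queue so far, and let $Q$ be the number of entries waiting in it. Fresh entries are added only to restore the length $\tau$, so
\begin{equation}\label{eq:FQ}
F=\max_{0\le i\le m}(\tau+B_i-A_{i-1})\le2\tau+M,\qquad Q=A_{m-1}+F-B_m\le2\tau+2M .
\end{equation}

Call an entry \emph{moving} if its value differs from the state of $k$ in $\chi$. Let $p\le\varepsilon$ be the probability of this event under $\mathcal P_k(\cdot|\chi)$. By the first assertion of Lemma~\ref{lem:exact}, the expected number of moving entries is $p\,\E F$ among the fresh entries and $p\,\E[A_{m-1}+F]$ among all appended entries. By the second assertion, it is $p\,\E B_m$ among the popped entries. Subtracting, it is $p\,\E Q$ among the waiting entries. There are at most $S^{2\Delta}$ contexts, so \eqref{eq:FQ} gives
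\begin{equation}\label{eq:moving}
\Prb[\text{some fresh or waiting entry of agent $k$ is moving}]\le C\varepsilon(\tau+\E M).
\end{equation}

\emph{Closeness of the simulation.} Let $\mathbf e(\cdot)$ denote the unit vectors indexed by $\mathcal S$. Give each entry the displacement $\mathbf e(\text{its value})-\mathbf e(\text{the state of $k$ in its context})$. The popped entries are the recorded and fresh entries, less those that are waiting. Summing displacements over all queues of $k$ gives
\begin{equation}
\mathbf e(y_{k,m\tau})-\mathbf e(y_{k,0})=\sum_{i=0}^{m-2}\Big(\mathbf e(\widetilde s^{\,i}_{k,(i+1)\tau})-\mathbf e(\widetilde s^{\,i}_{k,i\tau})\Big)
\end{equation}
outside the event in \eqref{eq:moving}. If, in addition, $y_{k,0}$ and the at most $2m$ sampled values on the right are correct, the sum telescopes. Then $y_{k,m\tau}$ equals the true state of $k$ at time $\max\{m-1,0\}\tau$. From those times until time $n$, the real or the simulated state of $k$ changes with probability at most $3\varepsilon\tau$.

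Combining \eqref{eq:sample}, \eqref{eq:M} and \eqref{eq:moving}, and using $m\le n/\tau$ and $\varepsilon\le1/\tau$, we get
\begin{equation}
u_{k,n}\le C\Big(\varepsilon\tau+\delta+\frac{\delta n}\tau\Big)+C\varepsilon\sum_{t<n}\sum_{\ell\in\cN_k}u_{\ell,t}.
\end{equation}
For agents that are not interior, use $u_{k,n}\le1$. The network average $\bar u_n$ then satisfies
\begin{equation}
\bar u_n\le C\Big(\phi+\varepsilon\tau+\delta+\frac{\delta n}\tau\Big)+C\varepsilon\sum_{t<n}\bar u_t .
\end{equation}
By the discrete Gronwall inequality, $\bar u_n$ is bounded by the right side of \eqref{eq:emul}.

Finally, the real and simulated rewards of an interior agent $k$ coincide when $y_{\cN_k,n}=s_{\cN_k,n}$. By Lemma~\ref{lem:exact}, the simulated reward has the same mean as under $\pi$. Hence $|\E\,\bar r_n-\E^\pi\bar r_n|\le\phi+\Delta\bar u_n$.
\end{proof}

\section{Proof of Theorem~\ref{th:main} and Corollary~\ref{cor:planar}}\label{app:main}
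We first apply the random partition of \cite{CKR} to a separated set of centers.

\begin{lemma}[\textbf{Partition}]\label{lem:part}
For every integer $\rho\ge1$, there is a partition into clusters of diameter at most $4\rho$ with
\begin{equation}
\phi\le\frac{\Delta}{\rho}\big(1+\log(1+2K/\rho)\big).
\end{equation}
\end{lemma}
\begin{proof}
Choose a maximal set of centers at pairwise distances greater than $\rho$. The balls of radius $\lfloor\rho/2\rfloor$ around them are disjoint. If there are at least two centers, each ball has at least $\rho/2$ agents, because $G$ is connected. There are thus at most $1+2K/\rho$ centers.

Order the centers uniformly at random, and independently draw $\rho'$ uniformly from $\{\rho,\dots,2\rho\}$. Assign each agent to the first center within distance $\rho'$, which exists by maximality. For a given edge, list the centers by increasing distance $d_1\le d_2\le\cdots$ to its nearer endpoint. The edge is cut only if, for some $i$, we have $d_i=\rho'$ and center $i$ precedes centers $1,\dots,i-1$ in the random order. This has probability at most $\sum_i1/(i\rho)$. A union bound over the edges at each agent gives the stated bound for $\E\phi$, and hence for some partition.
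\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\lambda\ge1$ be at least twice the constant in the exponent of \eqref{eq:emul}. If $1-\gamma\ge\lambda\varepsilon$, then $\gamma^ne^{C\varepsilon n}\le e^{-(1-\gamma)n/2}$. Summing \eqref{eq:emul} with the weights $(1-\gamma)\gamma^n$ gives
\[
J^\star-J^{\rm dec}\le C\Big(\phi+\varepsilon\tau+\delta+\frac{\delta}{\tau(1-\gamma)}\Big).
\]
This also holds trivially when $\tau>1/\varepsilon$. Given a partition with diameters at most an integer $R$, take $\tau=\max\{R,\lceil\Psi/\varepsilon\rceil\}$. We obtain
\begin{equation}\label{eq:general}
J^\star-J^{\rm dec}\le C(\phi+\varepsilon R+\delta+\Psi).
\end{equation}
If $\varepsilon K^2\le1$, use a single cluster and $R=K$. Then $\phi=0$ and $\varepsilon R\le\sqrt{2\varepsilon\Lambda}$. Otherwise, apply Lemma~\ref{lem:part} with $\rho=\lceil\sqrt{\Lambda/\varepsilon}\rceil$ and $R=4\rho$. Since $2K/\rho\le3K\sqrt\varepsilon$, we have $\phi\le C\Lambda/\rho$, and so $\phi+\varepsilon R\le C\sqrt{\varepsilon\Lambda}$. Together with $\Gap\le1$, this proves \eqref{eq:upper}.

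For the lower bound, Lemma~\ref{lem:lower}(a) gives $\Gap\ge c\delta$. It remains to show that $\Gap\ge c\min\{1,\sqrt{\varepsilon\Lambda}\}$. If $\varepsilon K^2\ge C_0$, this is part (c) of that lemma. Otherwise $\sqrt{\varepsilon\Lambda}\le C\min\{\varepsilon K,\sqrt\varepsilon\}$, and we use part (b) when $K\ge4$ and part (a) when $K\le3$. This proves \eqref{eq:lower}.

If $K\ge1/\varepsilon$, then $\log(1/\varepsilon)\le\log K\le\Lambda\le2\log K$. When also $1-\gamma\ge\lambda\varepsilon$, both $\delta$ and $\Psi$ are at most $\sqrt\delta\le\min\{1,\sqrt{\varepsilon\log K}\}$. This proves (a). For fixed $\gamma$, we have $\Psi\le C_\gamma\delta\le C_\gamma\Phi$. In the remaining range $\varepsilon>(1-\gamma)/\lambda$, the quantity $\Phi$ is bounded below by a positive constant depending on $\gamma$. This proves (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:planar}]
We use the following result of \cite{KPR}. For every $\rho\ge1$, one can remove an $O(1/\rho)$ fraction of the edges of a planar graph so that each remaining component has diameter $O(\rho)$, measured in the original graph. Take $\rho=\lceil\varepsilon^{-1/2}\rceil$ and apply \eqref{eq:general}, noting that $\delta\le\sqrt\varepsilon$ and $\Psi\le\sqrt\delta$. The converse is Lemma~\ref{lem:lower}(b).
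\end{proof}

\section{Proof of Lemma~\ref{lem:matrix}}\label{app:matrix}
\begin{proof}
Random cubic graphs are expanders \cite{Bollobas}. Hence there is $h\in(0,0.1]$ such that, for all large even $N$, some connected cubic graph satisfies
\begin{equation}\label{eq:expand}
|\Gamma(U)|\ge|U|+hN\qquad\text{whenever }N/4\le|U|\le N/2 ,
\end{equation}
where $\Gamma(U)\triangleq\bigcup_{u\in U}\Gamma(u)$. Choose $q=2^\nu$ with $q^{h/2}\ge32$, and put $\eta\triangleq h/8$.

\emph{Choice of $H$.} Call $g\in\mathbb F^N$ \emph{bad} if $|Hx-g|\le hN/2$ for some $x$ with $N/4\le|x|\le N/2$. Draw the permitted entries of $H$ independently and uniformly from $\mathbb F$. Fix $g$, and fix such an $x$ with support $U$. The coordinates of $Hx$ in $\Gamma(U)$ are independent and uniform. By \eqref{eq:expand}, at least $|U|+hN/2$ of them must agree with $g$ for $x$ to make $g$ bad. This has probability at most $2^Nq^{-|U|-hN/2}$. There are at most $2^N$ supports, and at most $q^{|U|}$ vectors with support $U$. Hence $g$ is bad with probability at most $4^Nq^{-hN/2}\le8^{-N}$.

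For $T\subseteq\{1,\dots,N\}$, let $\beta_T$ be the fraction of bad vectors among those that vanish outside $T$. Then $\E\sum_T\beta_T\le4^{-N}$. Also, $H$ is invertible with probability at least $(1-1/q)^N\ge2^{-N}$. To see this, reveal the diagonal entries last and in order. If one leading principal minor is nonzero, only one value of the next diagonal entry makes the next minor vanish. We can therefore fix an invertible $H$ such that
\begin{equation}\label{eq:beta}
\beta_T\le2^{-N}\qquad\text{for all }T .
\end{equation}

\emph{Interpolation.} Let $T$ be the set of indices at which $z_v$ is uniform. By conditioning, we may assume that $\zeta_v$ is constant for $v\notin T$. Suppose that $\E|Hw-z|<\eta N$.

Replace $\zeta_1,\dots,\zeta_i$ by the first $i$ terms of an independent copy of $(\zeta_v)$, and denote the resulting vectors by $w^i$ and $z^i$. Then $z^i-z$ is uniform among the vectors that vanish outside $T\cap\{1,\dots,i\}$. The pair $(w^i,z^i)$ has the same law as $(w,z)$. The triangle inequality and Markov's inequality give
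\begin{equation}\label{eq:half}
\Prb\big[\,|H(w^i-w)-(z^i-z)|\le hN/2\,\big]\ge1/2 .
\end{equation}
Put $Z_i\triangleq|w^i-w|$. By (ii), $Z_0=0$ and $|Z_i-Z_{i-1}|\le N^{1/5}$. Moreover, $Z_i$ is a function of at most $2N$ independent variables, each of which can change it by at most $2N^{1/5}$. The Efron--Stein inequality gives $\operatorname{Var}Z_i=O(N^{7/5})$. Hence, uniformly in $i$,
\begin{equation}\label{eq:conc}
\Prb\big[\,|Z_i-\E Z_i|>N/16\,\big]=o(1).
\end{equation}

At most $4^Nq^{0.55N}$ vectors lie within distance $hN/2$ of some $Hx$ with $|x|\le N/2$. The vector $z^N-z$ is uniform on at least $q^{0.9N}$ values, so it is one of these with probability $o(1)$. By \eqref{eq:half}, we have $Z_N>N/2$ with probability at least $1/2-o(1)$. Then \eqref{eq:conc} gives $\E Z_N\ge7N/16$.

Consequently, some $i$ satisfies $|\E Z_i-3N/8|\le N^{1/5}$. For this $i$, \eqref{eq:conc} shows that $N/4\le Z_i\le N/2$ with probability $1-o(1)$. By \eqref{eq:half}, the vector $z^i-z$ is then bad with probability at least $1/2-o(1)$. For large $N$, this contradicts \eqref{eq:beta}.
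\end{proof}

\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}
\begin{proof}
A controller that sees the state can meet every constraint. In the third environment it does so by choosing $w=H^{-1}z$. Hence $J^\star=1$.

\emph{(a) Guessing.} This order is classical \cite{KZ}, and we include a short proof. Let $T=\lceil\log_6(1/\varepsilon)\rceil$. Give agent $k$ the value of $s_{k,n-T}$. Its only other relevant data are then its last $T$ observations, which we denote by $o$. Let $P_0(o)$ and $P_1(o)$ be the probabilities of seeing $o$ together with no flip and with exactly one flip of the bit, respectively. A flip has probability $\varepsilon/2$, and each observation has likelihood ratio at most $3$. Hence $P_1(o)\le T\varepsilon3^TP_0(o)\le6P_0(o)$. The two cases lead to opposite values of $s_{k,n}$, so the error probability is at least
\[
\sum_o\min\{P_0(o),P_1(o)\}\ge\frac16\cdot\frac{T\varepsilon}2\Big(1-\frac\varepsilon2\Big)^{T-1}\ge\frac{T\varepsilon}{24}.
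\]

\emph{(b) Relaying.} Let $R=\min\{\lfloor(K-1)/3\rfloor,\lfloor\varepsilon^{-1/2}\rfloor\}\ge1$. If agents $i+1,\dots,i+3R$ all earn $1$ at time $n$, then
\begin{equation}\label{eq:parity}
a_{i,n}\oplus a_{i+3R,n}=s_{i+1,n}\oplus\cdots\oplus s_{i+3R,n}.
\end{equation}
The two actions on the left cannot depend on the states of agents $i+R,\dots,i+2R$ after time $n-R$. One of those states is redrawn during the last $R$ steps with probability at least $1-e^{-\varepsilon R^2}\ge\varepsilon R^2/2$. Given such a redraw, \eqref{eq:parity} fails with probability $1/2$. The path contains $\lfloor(K-1)/(3R)\rfloor\ge K/(8R)$ disjoint groups of this form. The loss is therefore at least $\varepsilon R/32\ge c\min\{\varepsilon K,\sqrt\varepsilon\}$.

\emph{(c) Linear system.} Let $w$ and $z$ be the vectors of Section~\ref{sec:linear} at time $n$. The equation $(Hw)_v=z_v$ holds if all constraints hold in row block $v$, on its wires, and in the column blocks $\Gamma(v)$. Each agent takes part in at most four of these equations. Hence at least $|Hw-z|/4$ agents earn $0$.

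Put $j\triangleq\lfloor(\log N)/8\rfloor$ and $R\triangleq jL$. By \eqref{eq:logN}, $j\ge\Lambda/32$ when $C_0$ is large, and so $\varepsilon LR\ge2$. Condition on the seed, on all states up to time $n-R$, on all states of agents outside the wires, and on the times and places of all redraws. Let $\zeta_v$ collect the values drawn during the last $R$ steps on the wires of row block $v$. These variables are independent. The vector $w$ is a function of them, and $z_v$ depends only on $\zeta_v$.

We now check the two conditions of Lemma~\ref{lem:matrix}. The variable $z_v$ is uniform if each of the $\nu$ rows in block $v$ had a redraw on one of its wires during those $R$ steps. A row has $4\nu L$ wire agents, so this fails with probability at most $\nu e^{-4\nu\varepsilon LR}\le0.01$. By Markov's inequality, condition (i) holds with probability at least $0.9$ over the conditioning.

By \eqref{eq:cone}, $\zeta_v$ can influence $w_u$ only if a path of length less than $jL$ joins a wire of row block $v$ to column block $u$. Such a path traverses fewer than $j$ complete wires. The row and column blocks form a $4$-regular bipartite graph, so at most $4^{j+1}$ indices $u$ are affected. For large $N$ we have $4^{j+1}\le N^{1/5}$, which is condition (ii).

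Lemma~\ref{lem:matrix} now gives
\[
1-\E\,\bar r_n\ge\frac{0.9\,\eta N}{4K}\ge\frac cL\ge c\min\{1,\sqrt{\varepsilon\Lambda}\}. \qedhere
\]
\end{proof}

\end{document}
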